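# Slow decay of the training error of optimal neural ODE in a long time horizon

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the $L^2$-regularized risk minimization problem for the control-affine neural ODE $\dot y=w\sigma(y)+b$ with $N$ data in $\mathbb R^d$. When the data can be interpolated, the optimal training error at time $T$ is $\mathcal O(1/T)$, and Bárcena-Petisco proved that it vanishes for large $T$ under an additional local controllability hypothesis. We show that, without that hypothesis, no exponent greater than $1$ is valid for all $d$ and $N$, even for the ReLU and the distance loss. For the ReLU, for each leaky ReLU and for each even $m\ge4$, we construct data in dimension $3m-2$ whose optimal error never vanishes and has exact order $T^{-1-2/(m-2)}$. The targets are a translate of the data. Conversely, for the leaky ReLU we improve the exponent $1$ for every set of distinct data that can be interpolated. For that activation the two results show that the worst-case exponent is $1+\Theta(1/\min\{d,\log N\})$ when $d$ and $N$ are large. We also treat powers of the distance, including the mean squared error.

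**Key words:** ensemble controllability, exact penalization, neural ODE, optimal control, sub-Riemannian geometry

**AMS subject classification:** 34H05, 49J15, 53C17, 93B05

**Abbreviated title:** Slow decay for optimal neural ODE

## 1 Introduction

This paper is about how fast the training error of an optimally controlled neural ODE decreases as the time horizon grows. The dynamics are

$$\dot y(t)=w(t)\sigma(y(t))+b(t),\qquad y(0)=x\in\mathbb R^d. \tag{1.1}$$

The control $u=(w,b)$ takes values in $\mathcal U:=\mathbb R^{d\times d}\times\mathbb R^d$, which carries the Frobenius norm, and the solution is denoted by $y(\cdot;x,u)$. The activation function is

$$\sigma(y)=(\max\{y_1,\alpha y_1\},\dots,\max\{y_d,\alpha y_d\}),\qquad \alpha\in[0,1).$$

It is the ReLU if $\alpha=0$, and a leaky (or parametric) ReLU if $\alpha>0$.

We are given pairwise distinct data $\mathbf x=(x^1,\dots,x^N)$ and targets $\mathbf z=(z^1,\dots,z^N)$. One control acts on all the data, and it is chosen to minimize

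$$J_T(u):=\mathcal E_p(y(T;\mathbf x,u))+\int_0^T|u(t)|^2dt,\qquad \mathcal E_p(\mathbf y):=\frac1N\sum_{i=1}^N|y^i-z^i|^p. \tag{1.2}$$

Here $p>0$. The main cases are the distance loss $p=1$ and the mean squared error $p=2$.

Esteve, Geshkovski, Pighin and Zuazua [EGPZ20] proved that, if some control takes the data to the targets, then the optimal error is $\mathcal O(1/T)$. They also showed that the rescaled minimizers approach interpolating controls of least norm. This convergence upgrades the bound to $o(1/T)$, with no rate; see [HZ24] for that argument in multilayer perceptrons. A bound $\mathcal O(1/T)$ for an $L^1$ cost appears in [EYG21].

Bárcena-Petisco [BP22] showed that the optimal error is exactly zero for large $T$ if, in addition, every small error can be removed by a control of proportional size. He verified this hypothesis for the distance loss and the ReLU system $\dot y=r\sigma(wy+b)$, where $r$ is a diagonal matrix of signs, for all distinct data and distinct targets in dimension $d\geq2$. He also gave an example in which the error stays positive. That example relies on a loss whose gradient vanishes at the target, and it gives no rate.

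Two questions remain for (1.1). Does the distance loss always lead to zero error? If it does not, how much faster than $1/T$ must the error decay? We answer the first question in the negative, and we show that the decay exponent can be arbitrarily close to $1$. For the leaky ReLU we also determine, up to an absolute factor, how close to $1$ it can be for given large $d$ and $N$.

Work on ensemble controllability provides interpolating controls, either through Lie brackets [AS22] or through explicit constructions [RBZ21, ALZ26, Gug26]. Our problem concerns a different quantity: the cost that can be saved, relative to the *best* interpolating control, by accepting a small error. For $p=1$ this is the classical link between calmness and exact penalization [Bur91].

The closest precedents of our example are the abnormal minimizers of Montgomery [Mon94] and of Liu and Sussmann [LS95], in which a constraint of definite sign excludes shorter curves. We borrow that principle. Here the vector fields and the metric are prescribed, so a constraint of arbitrarily high order has to be produced by the position of the data alone.

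## 2 Main results

The functional $J_T$ has minimizers in $L^2(0,T;\mathcal U)$, see [BP22, Proposition 2.2]. We write $y_T(\cdot;\mathbf x)$ for the trajectory of any of them. All the statements below hold for every choice of minimizer.

**Hypothesis 1** (Interpolation). There is $u\in L^2(0,1;\mathcal U)$ with $y(1;\mathbf x,u)=\mathbf z$.

### 2.1 Data for which the error decays slowly

**Theorem 2.1** (Slow decay for a translation). *Let $\alpha\in[0,1)$, let $m\ge4$ be even, and let*

$$d\ge 3m-2,\qquad N\ge 2^m+6m^2 .$$

*There are distinct points $x^1,\dots,x^N\in\mathbb R^d$ and a vector $b_*\in\mathbb R^d$ such that, for the targets $z^i=x^i+b_*$:*

1. *The constant control $(0,b_*)$ is the unique interpolating control of least norm in $L^2(0,1;\mathcal U)$.*
2. *For each $p>2/m$ we have $\mathcal E_p(y_T(T;\mathbf x))>0$ for all $T>0$, and there is $C>0$ such that*

$$C^{-1}\,T^{-1-\frac{2}{pm-2}}\le \mathcal E_p(y_T(T;\mathbf x))\le C\,T^{-1-\frac{2}{pm-2}},\qquad \forall T\ge1 .$$

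**Example 2.2** (The case $m=4$). There are $112$ points in $\mathbb R^{10}$ for which the optimal error of (1.1) with the ReLU has exact order $T^{-2}$ if $p=1$, and $T^{-4/3}$ if $p=2$. For the same data and $p=1$, any optimal trajectory of $\dot y=r\sigma(wy+b)$ has zero error for large $T$, by [BP22, Example 2.7].

To prove Theorem 2.1 we place the data so that a small loop of the weights, of radius $r$, does part of the work of the bias. The loop saves a cost of order $r^2$ and leaves an error of order $r^m$. The main task is to show that no control does better. We use the equality case of the isoperimetric inequality to show that a control which saves cost with a smaller error must resemble such a loop. A finite difference of order $m$ over the data then detects its error.

**Remark 2.3** (Local controllability). For (1.1) and $p=1$, the additional hypothesis of [BP22] fails whenever $N>d+1$. Indeed, at first order, small controls move configurations near $\mathbf z$ only along the vectors $(W\sigma(z^i)+B)_i$, which form a space of dimension at most $d(d+1)<dN$. This failure alone does not force a positive error, as the case $\mathbf z=\mathbf x$ shows.

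### 2.2 Decay for arbitrary data

**Theorem 2.4** (An improved exponent for all data). *Let $\alpha\in(0,1)$, let $\mathbf x$ consist of distinct points, assume Hypothesis 1, and set*

$$s:=\min\{d,\lfloor\log_2N\rfloor\}+2 .$$

*If $p>1/s$, there is $C>0$, depending on $\alpha$, $p$, $\mathbf x$ and $\mathbf z$, such that*

$$\mathcal E_p(y_T(T;\mathbf x))\le C\,T^{-1-\frac1{ps-1}},\qquad\forall T\ge1 .$$

*If $0<p\le 1/s$, then $\mathcal E_p(y_T(T;\mathbf x))=0$ for all large $T$.*

No assumption is made on how the trajectories meet the hyperplanes where $\sigma$ is not differentiable.

Let $\kappa_p(d,N)$ be the supremum of the $\kappa$ such that $\mathcal E_p(y_T(T;\mathbf x))=\mathcal O(T^{-\kappa})$ for all distinct data and all targets satisfying Hypothesis 1.

**Corollary 2.5** (The worst-case exponent). *Fix $\alpha\in(0,1)$ and $p>0$. As $L:=\min\{d,\log_2N\}\to\infty$,*

$$1+\frac{1-o(1)}{pL}\le\kappa_p(d,N)\le1+\frac{6+o(1)}{pL}.$$

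*If $d\ge3\log_2N$, the constant $6$ can be replaced by $2$. The upper bounds for $\kappa_p$ also hold for $\alpha=0$.*

This follows from Theorem 2.4 and from Theorem 2.1 with the largest admissible $m$, which is $\min\{d/3,\log_2N\}+\mathcal O(1)$.

## 3 Construction of data with slowly decaying error

Section 3.1 reduces both theorems to estimates on the time interval $(0,1)$. We define the data in Section 3.2, construct controls that save cost in Section 3.3, and bound the error of all such controls from below in Section 3.4. The constant $C$ may change from line to line, and $\|\cdot\|$ is the norm of $L^2(0,1)$.

### 3.1 Preliminaries

Under Hypothesis 1, define for $u\in L^2(0,1;\mathcal U)$:

$$\operatorname{err}(u):=\max_i|y(1;x^i,u)-z^i|,\qquad D:=\inf\{\|u\|:\operatorname{err}(u)=0\},\qquad G(u):=D^2-\|u\|^2 .$$

Thus $G(u)$ is the cost saved by $u$.

**Lemma 3.1** (From savings to decay rates). *Let $\gamma>0$ and assume that*

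$$G(u)\le C\operatorname{err}(u)^\gamma,\qquad\forall u\in L^2(0,1;\mathcal U). \tag{3.1}$$

1. *If $p\le\gamma$, the optimal error is zero for large $T$. If $p>\gamma$, it is at most $CT^{-p/(p-\gamma)}$.*
2. *Let $p>\gamma$. Assume also that for each small $\varepsilon>0$ some control satisfies $\operatorname{err}(u)\le\varepsilon$ and $G(u)\ge C^{-1}\varepsilon^\gamma$. Then the optimal error is at least $C^{-1}\max\{1,T\}^{-p/(p-\gamma)}$ for all $T>0$.*

*Proof.* The control $T^{-1}u(\cdot/T)$ on $(0,T)$ has the same final state as $u$, and its cost is $\|u\|^2/T$. Hence minimizing $J_T$ amounts to maximizing $G(u)-T\mathcal E_p(y(1;\mathbf x,u))$, and the maximum is nonnegative. We also have $\operatorname{err}^p/N\le\mathcal E_p\le\operatorname{err}^p$. A maximizer $u_T$ therefore satisfies

$$\frac TN\operatorname{err}(u_T)^p\le G(u_T)\le\min\{D^2,\,C\operatorname{err}(u_T)^\gamma\},$$

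which gives the first statement. For the second, optimality gives

$$C\operatorname{err}(u_T)^\gamma\ge G(u_T)\ge C^{-1}\varepsilon^\gamma-T\varepsilon^p .$$

It suffices to take for $\varepsilon$ a small multiple of $\max\{1,T\}^{-1/(p-\gamma)}$. □

We also use a standard consequence of the Grönwall inequality and the Arzelà–Ascoli Theorem. For a control-affine system with globally Lipschitz fields, weak convergence of the controls in $L^2$ implies uniform convergence of the trajectories. In particular, iterated integrals of the control are sequentially weakly continuous, since they solve a system of this kind.

### 3.2 The data

From now until the end of Section 3, we fix $\alpha,m,d,N$ as in Theorem 2.1.

We label the $d$ coordinates by the disjoint union of $\{0\}$, two chains

$$P=\{1,\dots,m\},\qquad P'=\{1',\dots,(m-1)'\},$$

and a set $Q$ with $d-2m\ge m-2$ elements. Fix a surjection $q\mapsto k(q)$ from $Q$ onto $\{1,\dots,m-2\}$, and put

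$$F:=\{0\}\cup P\cup P',\qquad S:=(P\cup P')\setminus\{1,1'\},\qquad n:=|S|=2m-3,\qquad K:=4m .$$

For $j\in S$, let $j^-$ be the predecessor of $j$ in its chain. With $(e_j)$ the canonical basis, set

$$A:=\sum_{j\in S}e_je_{j^-}^\top,\qquad a:=\sum_{j\in S}e_j .$$

If $x$ has no zero coordinate, let $\theta_j=\theta_j(x)$ equal $1$ when $x_j>0$ and $\alpha$ when $x_j<0$. With $\Theta=\operatorname{diag}(\theta_j)$ we have $\sigma(x)=\Theta x$. Define

$$f_k(x):=a^\top(\Theta A)^k\sigma(x),\qquad k\ge0 .$$

For $k\ge1$, this is the sum of the products $\theta_{l+k}\cdots\theta_{l+1}\sigma(x_l)$ over all runs $l,\dots,l+k$ of consecutive indices in $P$ or in $P'$. In particular, $f_k=0$ for $k\ge m$.

Up to a dilation, the data will lie in

$$\Omega:=\{x\in\mathbb R^d:\ 1\le|x_j|\le2\ \ \forall j\in F,\quad x_q=K+f_{k(q)}(x)\ \ \forall q\in Q\}.$$

The coordinates in $F$ are free and determine the others. Since $|f_k|\le2n<K-1$, the set $\Omega$ is bounded and $x_q>1$ for $q\in Q$. Our data consist of two families.

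**The first family.** Let $\mathcal H$ be the space of functions on $\Omega$ of the form

$$h(x)=c+c'\theta_0+\sum_lc_l\,\sigma(x_l)+\sum_{j,l}c_{jl}\,\theta_j\sigma(x_l), \tag{3.2}$$

where $j$ and $l$ run over all the coordinates. There are at most $3m-2$ different functions $\sigma(x_l)$, and $\theta_q=1$ for $q\in Q$. Hence

$$\dim\mathcal H\le2+(2m+1)(3m-2)\le6m^2 .$$

Evaluations at points span the dual of $\mathcal H$. We can therefore choose $\mathcal X_1\subset\Omega$, with at most $6m^2$ points, such that an element of $\mathcal H$ vanishing on $\mathcal X_1$ vanishes on $\Omega$.

**The second family.** For $\tau=(\tau_2,\dots,\tau_m)\in\{-1,1\}^{m-1}$, define $x^{\tau,\pm}\in\Omega$ by

$$x_0=1,\qquad x_j=\tau_j\ \ (2\le j\le m),\qquad x_{j'}=\tau_j\ \ (2\le j\le m-1),$$

with $(x_1,x_{1'})=(2,1)$ for $x^{\tau,+}$ and $(x_1,x_{1'})=(1,2)$ for $x^{\tau,-}$. At these points and for $1\le k\le m-2$, the variables $x_1,x_{1'}$ enter $f_k$ only through $\theta_{k+1}\cdots\theta_2(x_1+x_{1'})$. So $x^{\tau,+}$ and $x^{\tau,-}$ have the same coordinates in $Q$, and

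$$x^{\tau,+}-x^{\tau,-}=e_1-e_{1'}\qquad\text{for every }\tau. \tag{3.3}$$

Let $\mathcal X\subset\Omega$ be any set of $N$ points that contains $\mathcal X_1$ and the $2^m$ points $x^{\tau,\pm}$.

**Lemma 3.2** (Relations of low order). *There is $C>0$ such that, for every choice of the coefficients in (3.2),*

$$|Kc_{jj^-}-c|\le C\max_{\mathcal X}|h|\quad\forall j\in S,\qquad\quad |c_l|\le C\Big(\max_{\mathcal X}|h|+\max_{i,j}|c_{ij}|\Big)\quad\forall l\in F .$$

*Proof.* In finite dimension, a linear form that vanishes on the kernel of a linear map is bounded by a multiple of the norm of the image. So we may assume that $h=0$ on $\mathcal X$, and hence on $\Omega$. We must show that $Kc_{jj^-}=c$ for $j\in S$, and that $c_l=0$ for $l\in F$ if all the $c_{ij}$ vanish.

Put $\ell_l:=c_l+\sum_jc_{jl}\theta_j$ and $g_k:=\sum_{k(q)=k}\ell_q$. These are affine functions of $\theta\in\{\alpha,1\}^F$, and

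$$h=c+c'\theta_0+\sum_{l\in F}\ell_l\,\sigma(x_l)+\sum_{k=1}^{m-2}g_k\,(K+f_k).$$

Once the signs are fixed, $h$ is an affine function of $(x_l)_{l\in F}$ that vanishes on a box. Its constant term and its coefficient of $x_l$ give

$$c+c'\theta_0+K\sum_kg_k=0, \tag{3.4}$$

$$\ell_l+\sum_kg_k\,\theta_{l+1}\cdots\theta_{l+k}=0\qquad\text{whenever }\theta_l=1. \tag{3.5}$$

The sum in (3.5) runs over the $k\le m-2$ for which $l+k$ belongs to the chain of $l$. It is empty for $l=0$.

Take $l=1$ and $i\in F\setminus P$, and let $g_{ki}$ be the coefficient of $\theta_i$ in $g_k$. The coefficient of $\theta_i$ in (3.5) is

$$c_{i1}+\sum_{k=1}^{m-2}g_{ki}\,\theta_2\cdots\theta_{k+1}=0 .$$

Square-free monomials are linearly independent on a cube, so $g_{ki}=0$ for all $k$. The same argument with $l=1'$ applies to $i\in F\setminus P'$. Hence every $g_k$ is constant.

Since $\ell_1$ is affine, (3.5) with $l=1$ now gives $g_k=0$ for $k\ge2$. Then (3.5) with $l=j^-$ gives $c_{jj^-}=-g_1$, and (3.4) gives $c=-Kg_1$. Finally, if all the $c_{ij}$ vanish, then $g_1=0$ and (3.5) reads $c_l=0$. □

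**The scaling.** Set

$$\lambda_*:=\frac{2\pi n}{K}.$$

For $\lambda\in(\lambda_*,\lambda_*+1)$ and a small $\eta>0$, both to be fixed later, the data and the translation of Theorem 2.1 are

$$\mathbf x=\eta^{-1}\mathcal X,\qquad b_*=\eta\lambda e_0 .$$

Write $(w,b)=\eta(v,\beta)$ and multiply the state by $\eta$. By the homogeneity of $\sigma$, the problem becomes

$$\dot y=\eta\,v\,\sigma(y)+\eta^2\beta,\qquad y(0)=x\in\mathcal X,\qquad\text{with target }x+\eta^2\lambda e_0. \tag{3.6}$$

For a control $(v,\beta)$, let $\varepsilon$ be the largest distance between a final state of (3.6) and its target. Thus $\varepsilon=\eta\operatorname{err}(w,b)$. Let also

$$\rho:=\|(v,\beta)-(0,\lambda e_0)\|,\qquad V(t):=\int_0^tv,\qquad B(t):=\int_0^t\beta .$$

Expanding the square gives

$$\lambda^2-\|(v,\beta)\|^2=2\lambda(\lambda-B_0(1))-\rho^2. \tag{3.7}$$

We call $(v,\beta)$ *cheap* if $\|(v,\beta)\|\le\lambda$. For small $\eta$, a cheap control moves each point of $\mathcal X$ by at most $1/2$. Each trajectory then stays in its open orthant and solves the linear equation

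$$\dot y=\eta\,v\,\Theta(x)y+\eta^2\beta. \tag{3.8}$$

### 3.3 Controls which save cost with a small error

**Lemma 3.3** (A profitable loop). *Fix $\lambda\in(\lambda_*,\lambda_*+1)$ and a small $\eta>0$. For small $r>0$ there is a control with $\varepsilon\le Cr^m$ and*

$$\|(v,\beta)\|^2=\lambda^2-2\pi K(\lambda-\lambda_*)r^2+\mathcal O(r^3).$$

*Proof.* Let $X(t)=\sin2\pi t$, $Y(t)=\cos2\pi t$ and $\mu_k=\frac1{k!}\int_0^1X^k\dot Y\,dt$. Then $\mu_0=0$ and $\mu_1=-\pi$. For $1\le k\le m-2$, choose $q_k\in Q$ with $k(q_k)=k$. Define

$$v=r\dot XA+r\dot Ye_0a^\top-\sum_{k=1}^{m-2}\eta^kr^{k+1}\mu_k\,e_0e_{q_k}^\top,\qquad \beta=\Big(\lambda+K\sum_{k=1}^{m-2}\eta^{k-1}r^{k+1}\mu_k\Big)e_0 .$$

The three parts of $v$ occupy different entries, so

$$\|(v,\beta)\|^2=4\pi^2nr^2+\lambda^2-2\pi K\lambda r^2+\mathcal O(r^3).$$

This is the stated expansion. In particular the control is cheap for small $r$, and (3.8) applies.

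The coordinates in $Q$ do not move. Those in $P\cup P'$ agree with the corresponding coordinates of $\exp(\eta rX(t)A\Theta)x$, so they return to their initial values at $t=1$. It follows that

$$a^\top\sigma(y(t))=\sum_{k=0}^{m-1}\frac{(\eta rX(t))^k}{k!}f_k(x).$$

Since $x_{q_k}-K=f_k(x)$, the remaining coordinate satisfies

$$\begin{aligned}y_0(1)-x_0-\eta^2\lambda&=\sum_{k=1}^{m-1}(\eta r)^{k+1}\mu_kf_k(x)-\sum_{k=1}^{m-2}(\eta r)^{k+1}\mu_k\,(x_{q_k}-K)\\&=(\eta r)^m\mu_{m-1}f_{m-1}(x).\end{aligned}$$

Hence $\varepsilon\le Cr^m$. □

### 3.4 A lower bound for the error of every cheap control

**Proposition 3.4** (Rigidity of the constant control). *There is $\delta>0$ such that, if $\lambda\in(\lambda_*,\lambda_*+\delta)$ and $\eta\in(0,\delta)$, then every cheap control satisfies*

$$\varepsilon\ge\delta\,(\eta\rho)^m .$$

The first two steps of the proof extract identities of order $2$ and of order $m$ from the final states. In the third step we normalize a sequence of counterexamples and pass to a weak limit. The fourth step identifies that limit, and the fifth shows that it violates the identity of order $m$.

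*Proof.* In this proof the constants are independent of $\lambda\in(\lambda_*,\lambda_*+1)$, of the small parameter $\eta$, and of the cheap control. Note that $\|v\|\le\rho\le2\lambda$.

**Step 1: identities of order two.** Put

$$I_{ijl}(v):=\int_0^1v_{ij}(t)V_{jl}(t)\,dt,$$

so that $|I_{ijl}(v)|\le\rho^2$. By (3.8),

$$y(t)-x=\eta V(t)\sigma(x)+\eta^2B(t)+\eta\int_0^tv\,\Theta\,(y-x).$$

We substitute this identity into its last term. Since $y-x=\mathcal O(\eta)$ and $B(t)=\lambda te_0+\mathcal O(\rho)$, we obtain for each coordinate $i$:

$$\begin{aligned}y_i(1)-x_i-\eta^2\lambda1_{i=0}={}&\eta^2\big(B_i(1)-\lambda1_{i=0}\big)+\eta^3\lambda\,\theta_0\int_0^1t\,v_{i0}(t)\,dt\\&+\eta\sum_lV_{il}(1)\sigma(x_l)+\eta^2\sum_{j,l}I_{ijl}(v)\,\theta_j\sigma(x_l)+\mathcal O(\eta^3\rho^2).\end{aligned}$$

The left-hand side has modulus at most $\varepsilon$ on $\mathcal X$, and the explicit terms on the right have the form (3.2). Lemma 3.2 gives, for every $i$,

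$$\big|KI_{ijj^-}(v)-B_i(1)+\lambda1_{i=0}\big|\le C(\eta^{-2}\varepsilon+\eta\rho^2),\qquad\forall j\in S, \tag{3.9}$$

$$|V_{il}(1)|\le C(\eta^{-1}\varepsilon+\eta\rho^2),\qquad\forall l\in F. \tag{3.10}$$

**Step 2: an identity of order $m$.** The points $x^{\tau,+}$ and $x^{\tau,-}$ have the same matrix $\Theta_\tau$. By (3.3) and (3.8), the difference $\xi^\tau$ of their trajectories solves

$$\dot\xi^\tau=\eta\,v\,\Theta_\tau\xi^\tau,\qquad\xi^\tau(0)=e_1-e_{1'} .$$

Their targets have the same coordinate $0$, so $|\xi_0^\tau(1)|\le2\varepsilon$. As $\Theta_\tau$ fixes $e_1-e_{1'}$, we have $\xi_0^\tau(1)=\sum_{k\ge1}\eta^kH_k^\tau(v)$, where

$$H_k^\tau(v):=\int_{0<t_1<\dots<t_k<1}e_0^\top v(t_k)\Theta_\tau v(t_{k-1})\cdots\Theta_\tau v(t_1)(e_1-e_{1'})\,dt .$$

This expression contains $k-1$ factors $\Theta_\tau$, and each entry of $\Theta_\tau$ depends on at most one of the $m-1$ signs. So for $k<m$, each term of the expanded product is independent of some $\tau_j$. Consequently $\sum_\tau\tau_2\cdots\tau_mH_k^\tau(v)=0$ for $k<m$.

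Define

$$H(v):=\sum_\tau\tau_2\cdots\tau_m\,H_m^\tau(v).$$

Since $|H_k^\tau(v)|\le\sqrt2\,\rho^k/k!$, we obtain

$$\eta^m|H(v)|\le C\big(\varepsilon+(\eta\rho)^{m+1}\big). \tag{3.11}$$

**Step 3: passing to the limit.** Suppose that the proposition is false. Then there are $\lambda_\nu\to\lambda_*$, $\eta_\nu\to0$ and cheap controls $(v_\nu,\beta_\nu)$ with $\rho_\nu>0$ and

$$\varepsilon_\nu=o\big((\eta_\nu\rho_\nu)^m\big).$$

Along a subsequence, $v_\nu/\rho_\nu$ converges weakly to some $\hat v$ with $\|\hat v\|\le1$.

We divide (3.10) by $\rho_\nu$, (3.9) by $\rho_\nu^2$ and (3.11) by $(\eta_\nu\rho_\nu)^m$. By the weak continuity of iterated integrals:

- (a) $\int_0^1\hat v_{il}\,dt=0$ for all $i$ and all $l\in F$;
- (b) for each $i$, the number $I_{ijj^-}(\hat v)$ does not depend on $j\in S$;
- (c) $H(\hat v)=0$.

By (3.7), a cheap control satisfies $B_0(1)-\lambda\le-\rho^2/(2\lambda)$. Hence (3.9) with $i=0$ also gives

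$$I_{0jj^-}(\hat v)\le-\frac1{2K\lambda_*}=-\frac1{4\pi n},\qquad\forall j\in S. \tag{3.12}$$

**Step 4: the limit consists of circles.** Let $f,g\in L^2(0,1)$ have zero mean. As in Hurwitz's proof of the isoperimetric inequality, the Cauchy–Schwarz and Wirtinger inequalities give

$$\Big|\int_0^1g(t)\Big(\int_0^tf\Big)dt\Big|\le\frac{\|f\|\,\|g\|}{2\pi}\le\frac{\|f\|^2+\|g\|^2}{4\pi}.$$

The two ends are equal and nonzero only if $f=r\cos(2\pi t+\phi)$ and $g=\pm r\sin(2\pi t+\phi)$, with $r>0$.

The entries $(j,j^-)$ and $(0,j)$, for $j\in S$, are all different. By (a) and (3.12),

$$\frac1{4\pi}\le\sum_{j\in S}|I_{0jj^-}(\hat v)|\le\frac1{4\pi}\sum_{j\in S}\big(\|\hat v_{jj^-}\|^2+\|\hat v_{0j}\|^2\big)\le\frac{\|\hat v\|^2}{4\pi}\le\frac1{4\pi}.$$

Equality holds throughout. So all the other entries of $\hat v$ vanish, and for $j\in S$

$$\hat v_{jj^-}=r_j\cos(2\pi t+\phi_j),\qquad\hat v_{0j}=-r_j\sin(2\pi t+\phi_j),\qquad r_j>0 .$$

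Let $3\le i\le m$. Since $\hat v_{i,2'}=0$, property (b) with $j=2'$ and $j=i-1$ gives

$$0=I_{i,2',1'}(\hat v)=I_{i,i-1,i-2}(\hat v)=\frac{r_ir_{i-1}}{4\pi}\sin(\phi_{i-1}-\phi_i).$$

Hence $\hat v_{21},\dots,\hat v_{m,m-1}$ are all nonzero multiples of $\cos\psi(t)$, where $\psi(t):=2\pi t+\phi_m$.

**Step 5: the contradiction.** The nonzero entries of $\hat v$ are the edges $j^-\to j$ and $j\to0$, for $j\in S$, of a directed graph. The only walk with $m$ edges from $1$ or $1'$ to $0$ is $1\to2\to\dots\to m\to0$, because $P'$ is shorter than $P$. Summing over $\tau$, we get

$$H(\hat v)=(1-\alpha)^{m-1}\int_{0<t_1<\dots<t_m<1}\hat v_{0m}(t_m)\,\hat v_{m,m-1}(t_{m-1})\cdots\hat v_{21}(t_1)\,dt .$$

By Step 4, this is a nonzero multiple of

$$\int_0^1\sin\psi\,(\sin\psi-\sin\phi_m)^{m-1}dt=(m-1)\int_0^1\cos^2\psi\,(\sin\psi-\sin\phi_m)^{m-2}dt,$$

where we have integrated by parts. The last integral is positive because $m$ is even. This contradicts (c). □

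*Conclusion of the proof of Theorem 2.1.* Fix $\lambda$ and a small $\eta$ as in Proposition 3.4. A cheap control with $\varepsilon=0$ has $\rho=0$. This proves the first statement and shows that $D=\eta\lambda$.

For cheap controls $\varepsilon$ is bounded, so (3.7), (3.9) and Proposition 3.4 give

$$\lambda^2-\|(v,\beta)\|^2\le2\lambda(\lambda-B_0(1))\le C(\rho^2+\varepsilon)\le C\varepsilon^{2/m}.$$

For all other controls $G<0$. Thus (3.1) holds with $\gamma=2/m$. Lemma 3.3 provides the controls required in the second part of Lemma 3.1. Since $p/(p-\gamma)=1+2/(pm-2)$, the theorem follows. □

## 4 Decay of the error for arbitrary data

Throughout this section we assume the hypotheses of Theorem 2.4. By Lemma 3.1, that theorem is a consequence of the following estimate.

**Proposition 4.1** (A Hölder bound for the saving). *There is $C>0$ such that $G(u)\le C\operatorname{err}(u)^{1/s}$ for all $u\in L^2(0,1;\mathcal U)$.*

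We prove it by inserting short corrections into a control that almost interpolates. Points that stay in one orthant are corrected together at the initial time, by means of Lie brackets. Each of the remaining points is corrected on its own, at a time when it is close to a coordinate hyperplane.

### 4.1 Preliminaries

We call $\|u\|_{L^1}$ the *length* of a control. If a control $u$ on any interval $(0,t_*)$ takes $\mathbf x$ to $\mathbf z$, then

$$D\le\|u\|_{L^1(0,t_*)}. \tag{4.1}$$

To see this, let $\delta>0$ and let $\Gamma$ be the inverse of $t\mapsto\int_0^t(|u|+\delta)\big/\int_0^{t_*}(|u|+\delta)$. As in [BP22, Section 3.1], the control $\dot\Gamma\,(u\circ\Gamma)$ on $(0,1)$ has the same final state as $u$. Its modulus is at most $\|u\|_{L^1}+\delta t_*$, and we let $\delta\to0$.

We use the following consequence of the Ball–Box Theorem, see [NSW85] and [Jea14, Chapter 2]. *Suppose that the fields of a smooth driftless control-affine system, together with their brackets of length at most $s$, span the tangent space at a point $q$. Then every $q'$ near $q$ is reached from $q$ by a control of length at most $C\operatorname{dist}(q,q')^{1/s}$.* The distance is measured in any fixed chart.

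The next lemma is classical, see for instance [MR16]. We include its short proof.

**Lemma 4.2** (Interpolation on a cube). *If $\Sigma\subset\{\alpha,1\}^d$ and $|\Sigma|<2^{k+1}$, then every function on $\Sigma$ is a polynomial of degree at most $k$.*

*Proof.* By duality, it suffices to show that a nonzero signed measure on the cube that annihilates these polynomials has at least $2^{k+1}$ atoms. This is clear for $k=0$. For $k\ge1$, choose a coordinate $\theta_j$ that is not constant on the support. Multiplying the measure by $\theta_j-\alpha$ and by $1-\theta_j$ gives two nonzero measures with disjoint supports. Both annihilate the polynomials of degree at most $k-1$, and we conclude by induction. □

### 4.2 Construction of the corrections

Let $I\subset\{1,\dots,N\}$ be a nonempty set of indices such that $x^i$ has no zero coordinate for $i\in I$. Put $\theta^i=\theta(x^i)$ and $\Sigma=\{\theta^i:i\in I\}$.

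For $\theta\in\Sigma$ and $\Theta=\operatorname{diag}\theta$, let $g_\theta(u)$ be the affine map given by the flow of $\dot y=w\Theta y+b$ at time $1$. By Liouville's formula,

$$\Phi(u):=\Big((g_\theta(u))_{\theta\in\Sigma},\ \int_0^1u\,dt\Big)$$

belongs to the closed subgroup

$$\mathcal G:=\Big\{\big((g_\theta)_\theta,(W,B)\big)\in\operatorname{Aff}(\mathbb R^d)^\Sigma\times\mathcal U:\ \det g_\theta=e^{\operatorname{tr}(W\Theta)}\ \ \forall\theta\in\Sigma\Big\}.$$

Here $\mathcal U$ is an additive group and $\det$ refers to the linear part. We denote the identity by $\mathbf 1$. For $g\in\mathcal G$, set $\Pi(g):=(g_{\theta^i}x^i)_{i\in I}$.

**Lemma 4.3** (Correction inside the orthants). *Let $g\in\mathcal G$ be close to $\mathbf 1$, and let $\varepsilon=|\Pi(g)-\Pi(\mathbf 1)|$. There is a control $\tilde u$ such that*

$$\Pi(\Phi(\tilde u))=\Pi(g),\qquad\|\tilde u\|_{L^1}\le C\varepsilon^{1/s},\qquad\Big|\int_0^1\tilde u\,dt\Big|\le C\varepsilon .$$

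*Proof.* **Step 1: the brackets.** The map $\Phi$ is the endpoint map of a right-invariant system on $\mathcal G$. The Lie algebra of $\mathcal G$ is the direct sum of two spaces. One is the span of the generators of the system. The other, $\mathfrak s$, consists of the families of traceless affine fields indexed by $\Sigma$, with zero component in $\mathcal U$. All brackets lie in $\mathfrak s$. We claim that those of length between $2$ and $s$ span it.

Represent affine fields by $(d+1)\times(d+1)$ matrices with zero last row. Let $E_{ij}$ be the matrix units, and put $\theta_{d+1}=1$. Omitting their components in $\mathcal U$, the generators are $Z_{ij}=\theta_jE_{ij}$, for $i\le d$ and $j\le d+1$. For $i\ne j$ and any function $\mu$ on $\Sigma$,

$$[Z_{il},\mu Z_{lj}]=\theta_l\mu Z_{ij}\quad(l\le d,\ l\ne j),\qquad\quad[\mu Z_{ij},Z_{jj}]=\theta_j\mu Z_{ij}\quad(j\le d).$$

By induction, $\mu Z_{ij}$ is a bracket of length $k+1$ whenever $i\neq j$ and $\mu$ is a monomial of degree $k\ge1$.

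Therefore, for every monomial $\mu$ of degree at most $s-2$, the elements

$$\theta_1\mu Z_{ij}=\theta_1\theta_j\mu E_{ij}\quad(i\ne j),\qquad\quad[\mu Z_{ij},Z_{ji}]=\theta_i\theta_j\mu\,(E_{ii}-E_{jj})\quad(i\ne j\le d)$$

are brackets of length between $2$ and $s$. Since $|\Sigma|\le\min\{2^d,N\}<2^{s-1}$, Lemma 4.2 shows that these monomials span all the functions on $\Sigma$. The factors $\theta_j$ do not vanish, because $\alpha>0$. This proves the claim.

**Step 2: the control.** The map $\Pi$ is the orbit map of a smooth action, so it has constant rank. In the coordinates given by the Rank Theorem at $\mathbf 1$, we set to zero the coordinates of $g$ along the fibres of $\Pi$. This gives $\tilde g\in\mathcal G$ with $\Pi(\tilde g)=\Pi(g)$ and $\operatorname{dist}(\tilde g,\mathbf 1)\le C\varepsilon$.

By Step 1 and the Ball–Box Theorem, $\tilde g=\Phi(\tilde u)$ for a control of length at most $C\varepsilon^{1/s}$. The last estimate holds because $\int_0^1\tilde u\,dt$ is a component of $\tilde g$. □

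The second correction is in the spirit of the point-by-point constructions of [RBZ21] and [BP22, Appendix C]. It is proved in Appendix A.

**Lemma 4.4** (Correction near a coordinate hyperplane). *Let $M\ge1$. There are $C,r_0>0$, depending only on $M$, $N$, $d$ and $\alpha$, with the following property. Let $y^1,\dots,y^N$ satisfy $|y^i|\le M$ and $|y^i-y^k|\ge1/M$ for $i\ne k$. Let $0<r\le r_0$, and assume that some coordinate of $y^1$ has modulus at most $r$. Then, for each $\xi$ with $|\xi|\le r^2$, a control of length at most $Cr$ takes $(y^1,y^2,\dots,y^N)$ to $(y^1+\xi,y^2,\dots,y^N)$.*

*Proof of Proposition 4.1.* **Step 1: a sequence of counterexamples.** Suppose that $G(u_\nu)>\nu\varepsilon_\nu^{1/s}$, where $\varepsilon_\nu=\operatorname{err}(u_\nu)$. Then $\|u_\nu\|<D$, $\varepsilon_\nu>0$ and $\varepsilon_\nu\to0$. Along a subsequence, $u_\nu$ converges weakly to an interpolating control $u_*$. By uniqueness of solutions, the trajectories $y_*^i(t)=y(t;x^i,u_*)$ are distinct at each time. Hence they are uniformly separated on $[0,1]$.

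Let $z_\nu^i$ solve the differential equation in (1.1) with control $u_\nu$ and final value $z_\nu^i(1)=z^i$. Below, $\nu$ is large and the constants do not depend on it. The Grönwall inequality gives

$$|z_\nu^i(t)-y(t;x^i,u_\nu)|\le C\varepsilon_\nu,\qquad\forall t\in[0,1].$$

In particular, $z_\nu^i\to y_*^i$ uniformly, and $|z_\nu^i(0)-x^i|\le C\varepsilon_\nu$. We will move each point exactly onto its curve $z_\nu^i$.

Let $I$ be the set of indices $i$ such that no coordinate of $x^i$ vanishes and no coordinate of $z_\nu^i$ vanishes anywhere in $[0,1]$. After passing to a subsequence, $I$ does not depend on $\nu$. For each $i\notin I$ there is a time $t_i=t_i(\nu)\in[0,1]$ at which some coordinate of $z_\nu^i$ has modulus at most $C\varepsilon_\nu$.

**Step 2: the indices in $I$.** If $I$ is empty, we skip this step. For $i\in I$, the curve $z_\nu^i$ stays in the open orthant of $x^i$, so $y_*^i$ stays in its closure. There $\sigma$ is linear, and hence

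$$z^i=g_{\theta^i}(u_\nu)\,z_\nu^i(0)=g_{\theta^i}(u_*)\,x^i .$$

In other words, $(z_\nu^i(0))_{i\in I}=\Pi(g_\nu)$, where $g_\nu=\Phi(u_\nu)^{-1}\Phi(u_*)\to\mathbf 1$.

We apply to all the data the control $\tilde u=(\tilde w,\tilde b)$ that Lemma 4.3 gives for $g_\nu$. Its length is at most $C\varepsilon_\nu^{1/s}$. So the points with $i\in I$ remain in their orthants, and they arrive exactly at $z_\nu^i(0)$.

Since $\sigma$ is Lipschitz and $s\ge2$, any other point is displaced by

$$\Big(\int_0^1\tilde w\,dt\Big)\sigma(x^i)+\int_0^1\tilde b\,dt+\mathcal O(\|\tilde u\|_{L^1}^2)=\mathcal O(\varepsilon_\nu^{2/s}).$$

It therefore ends within $C\varepsilon_\nu^{2/s}$ of $z_\nu^i(0)$.

**Step 3: the other indices.** We now run $u_\nu$ and pause it at the times $t_i$, for $i\notin I$, in nondecreasing order. During the pause at $t_i$, we use Lemma 4.4 to move the $i$-th point to $z_\nu^i(t_i)$ and to return all the others to their positions.

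Let us check that the lemma applies. A pause has no net effect on the other points. So, by the Grönwall inequality, each point is within $C\varepsilon_\nu^{2/s}$ of its curve $z_\nu^i$ before its own pause, and it follows that curve exactly afterwards. Thus the configurations at the pauses are uniformly bounded and separated. The remaining hypotheses hold with $r=C_1\varepsilon_\nu^{1/s}$, for a large fixed $C_1$.

The concatenated control takes $\mathbf x$ to $\mathbf z$, and its length is at most $\|u_\nu\|+C\varepsilon_\nu^{1/s}$. By (4.1),

$$G(u_\nu)\le2D(D-\|u_\nu\|)\le C\varepsilon_\nu^{1/s},$$

which contradicts the choice of $u_\nu$. This proves Proposition 4.1, and hence Theorem 2.4. □

## 5 Further comments and open problems

- **Smooth activation functions.** The slow decay is not caused by the corner of $\sigma$. In the original variables, every coordinate of every trajectory of a cheap control has modulus at least $1/(2\eta)$, and $\eta$ may be taken arbitrarily small. So Theorem 2.1 holds for every componentwise Lipschitz activation that agrees with $t\mapsto\max\{t,\alpha t\}$ outside a bounded interval. This class includes smooth functions. Our proof does not cover the hyperbolic tangent.

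- **Vanishing regularization.** Multiplying the control cost in (1.2) by $\delta$ is equivalent to replacing $T$ by $T/\delta$, see [BP22, Remark 2.8]. Both theorems therefore give rates as $\delta\to0$ with $T$ fixed.

- **An upper bound for the ReLU.** We have not proved Theorem 2.4 for $\alpha=0$. The main obstacle is that Lemma 4.4 uses the injectivity of $\sigma$ to separate points. We do not know whether the ReLU allows slower decay than the leaky ReLU.

- **Constants and special data.** When $d\ge3\log_2N$, the two bounds for $\kappa_p-1$ in Corollary 2.5 differ asymptotically by a factor $2$, and we do not know the exact constant. The data in Theorem 2.1 satisfy exact algebraic relations, so the theorem makes no assertion about generic data.

## A Proof of Lemma 4.4

We label the coordinates $1,\dots,d$ so that $|y_1^1|\le r$, and we write $y=(y_1,y')$. The following maps and their inverses are flows of (1.1) with constant controls:

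- the translation by a vector $b$, with length $|b|$;
- the shear $y\mapsto y+c\,\sigma(y_l)e_k$, for $k\ne l$, with length $|c|$;
- the map $\Delta_c$ that multiplies $y_1$ by $e^c$ if $y_1\ge0$ and by $e^{\alpha c}$ if $y_1<0$, with length $|c|$.

Throughout the proof, $r$ is small.

**Step 1: translating a half-space.** Let $h=r/10$ and $|\zeta|\le2r^2$. We construct a flow $\Psi_\zeta$ of length at most $Cr$ such that

$$\Psi_\zeta(y)=y\ \text{ if }y_1\le-2h,\qquad\Psi_\zeta(y)=y+\zeta\ \text{ if }y_1\ge0. \tag{A.1}$$

First apply

$$(y_1,y')\mapsto\Big(y_1,\ y'+\frac{\sigma(y_1+h)-\sigma(y_1)-\alpha h}{(1-\alpha)h}\,\zeta'\Big).$$

This is a composition of translations and shears of total length $\mathcal O(r)$. The fraction equals $0$ for $y_1\le-h$ and $1$ for $y_1\ge0$.

Next, since $\alpha\ne1$, there is $c=\mathcal O(r)$ with $h(e^{-c}-e^{-\alpha c})=\zeta_1$. Apply, in this order, $\Delta_c$, the translation by $he_1$, $\Delta_{-c}$, and the translation by $-he^{-\alpha c}e_1$. This composition fixes the points with $y_1\le-2h$ and adds $\zeta_1e_1$ to those with $y_1\ge0$. We obtain (A.1).

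**Step 2: translating one point.** Suppose that $y_1^1=0$ and $|y_1^i|\ge r$ for all $i\ge2$. Apply

$$y\mapsto\Psi_\zeta\big(y+\tfrac r2e_1\big)-\tfrac r2e_1,\qquad\text{and then}\qquad y\mapsto\Psi_{-\zeta}\big(y-\tfrac r2e_1\big)+\tfrac r2e_1 .$$

By (A.1), both maps fix the points with $y_1\le-r$. The points with $y_1\ge r$ are moved by $\zeta$ and then by $-\zeta$. The point $y^1$ is moved by $\zeta$ and then left fixed.

**Step 3: separating the points.** For $\omega\in\mathbb R^{d-1}$, define

$$R(y):=y+\Big(r\,\omega\cdot\big(\sigma(y')-\sigma((y^1)')\big)-y_1^1\Big)e_1 .$$

Then $R(y^1)_1=0$. We claim that there is $\omega$ with $|\omega|\le C$ such that $|R(y^i)_1|\ge r$ for all $i\ge2$.

Consider first an index $i\ge2$ with $|y_1^i-y_1^1|<1/(2M)$. There is no such index if $d=1$. We have $|(y^i)'-(y^1)'|\ge1/(2M)$, and so

$$|\sigma((y^i)')-\sigma((y^1)')|\ge\frac{\alpha}{2M}.$$

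The vectors $\omega$ with $|R(y^i)_1|<r$ thus form a slab of width at most $4M/\alpha$. By comparing volumes, $N$ such slabs do not cover a ball of sufficiently large radius $C$, and we choose $\omega$ in that ball outside all of them. For the remaining indices,

$$|R(y^i)_1|\ge\frac1{2M}-Cr\ge r .$$

This proves the claim.

The maps $R$ and $R^{-1}$ are compositions of shears and translations of total length at most $Cr$, and $R$ is $2$-Lipschitz. Hence $\zeta:=R(y^1+\xi)-R(y^1)$ satisfies $|\zeta|\le2r^2$. We apply $R$, then the flow of Step 2 with this $\zeta$, and finally $R^{-1}$. This takes $y^1$ to $y^1+\xi$ and returns every other point to its position. □
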